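# A Classification of Variance-Adaptive Rates for Simulation Optimization over Norm Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the budget required by continuous simulation optimization can depend on the noise variance. Known minimax bounds are the maximum of a noiseless term and a term proportional to the variance. We study all classes of objectives that are unit balls of a norm, under a mild continuity assumption, and find exactly which budget exponents occur. When the noise level exceeds the target accuracy, there is a single regime, governed by an optimal design problem. Below that level the two-term law can fail by any polynomial factor, and every behavior allowed by monotonicity, replication and one sharp inequality is realized. We also show that the law fails for the Gaussian kernel, by a factor exponential in the dimension.

## 1 Introduction

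In simulation optimization with continuous decision variables (CSO), an algorithm spends a budget of $n$ noisy observations and then recommends a solution. The modeler can often lower the variance $\sigma^2$ of an observation through longer runs or variance reduction. To judge whether this is worthwhile, one must know how the difficulty of CSO changes as $\sigma$ falls to zero.

The available answers share one form. For objectives between two envelopes of equal order, Du and Hong (2025) proved a lower bound of order $\max\{(\sigma^2/n)^{1/2},e^{-cn}\}$ on the optimization error, complementing the upper bounds of Bartlett et al. (2019). Du and Hong (2026) treated envelopes of different orders, obtained two terms again, and called the contrast between them the *variance dichotomy*. Singh (2021) found two terms for Besov balls. For Matérn kernels, the noiseless bound of Bull (2011) and the noisy bound of Scarlett et al. (2017) fit the same pattern. Up to logarithms, accuracy $\varepsilon$ costs
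$$\varepsilon^{-D}\max\{1,\sigma^2/\varepsilon^2\}\tag{1}$$
observations, where $D$ depends on the class. Each result rests on hard objectives built for one particular class. This leaves a basic question: is the two-term law a general property of CSO, and if not, what else can happen?

We answer this question for classes defined by a bound on a norm. These include Hölder, Sobolev, Besov and mixed-smoothness classes, and balls of reproducing kernel Hilbert spaces (RKHS). For $\sigma\ge\varepsilon$, the exponent in (1) is always correct. For $\sigma<\varepsilon$, the budget can pass through any number of further regimes. It can fall as low as $\varepsilon^{-D/(1+D)}$, and no lower. These statements give a necessary and sufficient description of all possible rates. In particular, near-exponential noiseless convergence and a near-$n^{-1/2}$ noisy rate always occur together. Intermediate regimes also arise in a standard model: we find them for the Gaussian kernel.

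Some general results are related to ours. Foster et al. (2022) characterize the complexity of convex model classes by a decision-estimation coefficient, up to a factor logarithmic in the number of decisions. Our variance-dependent bounds have a similar minimax form, but they track the variance down to the level $\varepsilon^2$. Brukhim et al. (2025) separate noiseless from noisy bandit learning for unstructured classes. Krieg et al. (2025) bound the gain from randomization and adaptivity in approximation from exact linear measurements, where gaps similar to ours appear. To our knowledge, neither the classification nor the intermediate regime of the Gaussian kernel was known. We credit the tools we borrow where they are used.

## 2 Problem Formulation

The problem is $\min_{x\in\mathcal X}y(x)$ with $\mathcal X=[0,1]^d$. The unknown objective $y$ belongs to a known class $\mathcal F$.

**Assumption 1.** *$\mathcal F$ is convex, satisfies $\mathcal F=-\mathcal F$, is closed under uniform limits, and contains a non-constant function.*

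Thus $\mathcal F$ is the unit ball of the norm $\|f\|_{\mathcal F}=\inf\{t>0:f\in t\mathcal F\}$. The envelope classes of Du and Hong are not norm balls, so their theorems are not special cases of ours.

**Assumption 2.** *There are $\alpha\in(0,1]$ and $L\ge1$ such that $\|f\|_\infty\le1$ and $|f(x)-f(x')|\le L\|x-x'\|_\infty^\alpha$ for all $f\in\mathcal F$ and $x,x'\in\mathcal X$.*

This assumption makes $\mathcal F$ compact, and its parameters enter our bounds only through logarithmic factors. For $\delta\le1/2$ it provides a grid $\mathcal N_\delta$ such that every $x$ has a grid point $x'$ with $\sup_{f\in\mathcal F}|f(x)-f(x')|\le\delta$, and
$$\log|\mathcal N_\delta|\le\ell(\delta):=(d/\alpha)\log(2L/\delta).$$

**Assumption 3.** *An observation $Y(x)$ equals $y(x)$ plus centered $\sigma$-subgaussian noise that is independent of the past given $x$. The value $\sigma=0$ is allowed.*

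**Assumption 4.** *Each sampled solution $x_t$, and the output $\hat x_n^*$, is a measurable function of the earlier observations and an independent random seed. The algorithm may know $\mathcal F$ and $\sigma$.*

The *minimax budget* $N(\varepsilon,\sigma)$ is the smallest $n\ge1$ for which some algorithm guarantees $\mathbb E[y(\hat x_n^*)-\min y]\le\varepsilon$ for all $y\in\mathcal F$ and all such noise. The *variance profile* of $\mathcal F$ is
$$g(u)=\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon,\varepsilon^u)}{\log(1/\varepsilon)},\qquad u\in(-\infty,\infty],$$
where $\varepsilon^\infty=0$. So $u=0$ means unit variance, and $u=\infty$ means no noise. The two-term law says that $g(u)=\max\{g(\infty),\,g(0)-2u\}$.

We need two descriptors of the class. Let $\varepsilon_{\mathcal F}=\min\{1/2,\max_{f\in\mathcal F}\|f\|_\infty\}$. For $0<\varepsilon\le\varepsilon_{\mathcal F}$, put $\mathcal F_\varepsilon=\{f\in\mathcal F:\|f\|_\infty=\varepsilon\}$ and
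$$A(\varepsilon)=\inf_\mu\sup_{f\in\mathcal F_\varepsilon}\frac{\varepsilon^2}{\int f^2\,d\mu},\qquad D=\limsup_{\varepsilon\to0}\frac{\log A(\varepsilon)}{\log(1/\varepsilon)},\tag{2}$$
where $\mu$ ranges over probability measures on $\mathcal X$. The *design number* $A(\varepsilon)$ is a version, at scale $\varepsilon$, of the G-optimal design value of Kiefer and Wolfowitz (1960). Taking $\mu$ uniform on $\mathcal N_{\varepsilon/2}$ gives
$$1\le A(\varepsilon)\le4|\mathcal N_{\varepsilon/2}|\le e^{3\ell(\varepsilon)},\tag{3}$$
so $0\le D<\infty$.

For $p\in[1,2]$, we say that $\mathcal F$ has *type $p$* with constant $\kappa\ge1$ if
$$\mathbb E\Big\|\sum_{j=1}^m\xi_jf_j\Big\|_{\mathcal F}\le\kappa m^{1/p}$$
for all $m$ and all $f_1,\dots,f_m\in\mathcal F$, where the $\xi_j$ are independent standard normal variables. Every class has type 1, and every RKHS ball has type 2, in both cases with $\kappa=1$.

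## 3 Main Results

**Theorem 1.** *Fix $d\ge1$ and $p\in[1,2]$. A function $g$ on $(-\infty,\infty]$ is the variance profile of a class of type $p$ under Assumptions 1–4 if and only if, for some $D\in[0,\infty)$,*

1. *$g(u)=D+2-2u$ for all $u\le1$;*
2. *$g$ is nonincreasing on $(-\infty,\infty]$, and $g(u)+2u$ is nondecreasing on $\mathbb R$;*
3. *$g(\infty)\ge pD/(p+D)$.*

*The number $D$ is the one in (2). Every such $g$ is realized by a class for which the upper limits defining $g$ are limits. For $p=2$, that class is an RKHS ball.*

The case $p=1$ classifies all norm balls, and $p=2$ classifies all kernels. Condition 1 says that there is only one regime above the noise level $\varepsilon$. Hence averaging $\sigma^2/\varepsilon^2$ replications at every visited solution never worsens the budget exponent.

Below that level, the profile may be flat, fall with slope $-2$, alternate between the two, or be strictly curved. For example, it can stay at $D$ until $u=1+D/2$ and then fall to $D/(1+D)$. At $\sigma=\varepsilon^{1+D/2}$, the two-term law then predicts fewer than $1/\varepsilon$ observations, while $\varepsilon^{-D+o(1)}$ are needed. Here $D$ can be arbitrarily large. The profile may also jump at $u=\infty$.

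Theorem 1 also describes exactly what the noiseless rate says about the noisy one. Let $r=1/g(\infty)$ and $\rho=1/g(0)$ be the optimal exponents in the errors $n^{-r}$ and $n^{-\rho}$. For $1<r<\infty$, the possible values of $\rho$ are precisely
$$\frac{r-1}{2r-1}\le\rho\le\frac r{2r+1}.$$
For RKHS balls with $r>1/2$, the lower end becomes $(2r-1)/(4r)$. Classes obeying (1) sit at the upper end.

The necessity of conditions 1 and 3 comes from the following finite-budget bounds.

**Theorem 2.** *Let $0<\varepsilon\le\varepsilon_{\mathcal F}$, $A=A(\varepsilon)$, $\ell=\ell(\varepsilon)$ and $\sigma\ge0$. There is an absolute constant $C$ such that:*

*(a) $N(28\varepsilon,\sigma)\le CA\ell\,\big(\log(1/\varepsilon)+\sigma^2/\varepsilon^2\big)$.*

*(b) If $A\ge8$, then $N(\varepsilon/40,\sigma)\ge A\sigma^2/(8\varepsilon^2)$.*

*(c) If $\mathcal F$ has type $p$ with constant $\kappa$, then $N\big(\varepsilon/(8\kappa A^{1/p}),\,0\big)\ge A/(C\ell^2)$.*

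The two-term law does hold in two general situations. The first is the range of rates studied by Du and Hong (2025).

**Corollary 1.** *For every class, the following are equivalent, where $\tilde O$ hides powers of $\log(1/\varepsilon)$:*

*(i) $N(\varepsilon,0)=\tilde O(1)$;*

*(ii) $N(\varepsilon,1)=\tilde O(\varepsilon^{-2})$;*

*(iii) $N(\varepsilon,\sigma)=\tilde O(1+\sigma^2/\varepsilon^2)$, uniformly in $\sigma\ge0$.*

The second is when the small values of an objective can be cut off.

**Corollary 2.** *Let $\chi$ be continuous, with $\chi=0$ on $[-1/2,1/2]$ and $|\chi(\pm1)|=c_0>0$. If $\varepsilon\chi(f/\varepsilon)\in\mathcal F$ for all $\varepsilon$ and all $f\in\mathcal F_\varepsilon$, then $g(u)=\max\{D,D+2-2u\}$.*

With $\chi(t)=(|t|-1/2)_+$, this applies to Lipschitz balls for any metric and to Sobolev balls of order at most one, subject to Assumption 2.

An analytic objective cannot be cut off in this way. Its peak has a faint tail, and less noise makes more of the tail visible. This creates an intermediate regime.

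**Theorem 3.** *Let $\mathcal F$ be the unit ball of the RKHS with kernel $\exp(-\|x-x'\|_2^2/(2\lambda^2))$ on $[0,1]^d$. Fix $\varepsilon\in(0,1/40]$. There are $C,\lambda_0>0$, depending only on $\varepsilon$, such that for all $d\ge1$, $\lambda\le\lambda_0$ and $\sigma\ge\lambda^{d/2}$,*
$$C^{-d}\le\frac{N(\varepsilon,\sigma)}{\lambda^{-d}(\sigma^2+\tau^{-d/2})}\le C^d,\qquad\tau=1+\frac1d\max\Big\{0,\log\frac1\sigma\Big\}.$$
*Consequently, for every $B>1$ there are constants $s,\lambda>0$ such that, for every $d$ and $\sigma=e^{-sd}$,*
$$N(\varepsilon,\sigma)\ge B^d\,\big[N(\varepsilon,0)+\sigma^2N(\varepsilon,1)\big].\tag{4}$$

For fixed $d$, the theorem is sharp up to constants. The budget is proportional to $\sigma^2$ for large noise and to $\log^{-d/2}(1/\sigma)$ for small noise. As $d$ grows, the factor $B^d$ in (4) is at least a fixed power of the budget itself.

## 4 Three Preliminary Lemmas

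The first lemma is a change-of-measure bound of a standard kind. It covers noisy and noiseless observations together. Write $\operatorname{osc}f=\max f-\min f$.

**Lemma 1.** *Let $\nu$ be a distribution on $\mathcal F$ with $\operatorname{osc}f\ge\Delta>0$ almost surely, and let*
$$\iota=\sup_{x}\mathbb E_\nu\min\{1,f(x)^2/\sigma^2\}.$$
*For $\sigma=0$, read the minimum as $\mathbf 1\{f(x)\ne0\}$. Then $N(\Delta/20,\sigma)\ge1/(4\iota)$.*

*Proof.* Take an algorithm with $n\iota\le1/4$ and normal noise. Let $\mathbb P_f$ be the law of its seed and observations under objective $f$. Let $I_f=\sum_t\min\{1,f(x_t)^2/\sigma^2\}$, so that $\mathbb E_\nu\mathbb E_0I_f\le1/4$.

Suppose $\sigma>0$. Let $q_t$ be $f(x_t)/\sigma$ clipped to $[-1,1]$, and let $M_f=\sum_tq_tY(x_t)/\sigma$. Under $\mathbb P_0$ this is a martingale sum with $\mathbb E_0M_f^2=\mathbb E_0I_f$. Hence the event $G_f=\{I_f<1,|M_f|\le1\}$ has $\mathbb P_0$-probability at least $1-2\mathbb E_0I_f$. On $G_f$ nothing is clipped, so
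$$d\mathbb P_{\pm f}/d\mathbb P_0=\exp(\pm M_f-I_f/2)\ge e^{-3/2}.$$
For $\sigma=0$, take $G_f=\{I_f=0\}$. On this event the runs under $0$, $f$ and $-f$ coincide.

The errors of any fixed output under $f$ and $-f$ add up to $\operatorname{osc}f$. So the two expected errors add up to at least $e^{-3/2}\Delta(1-2\mathbb E_0I_f)$. Averaging over $\nu$, the worst expected error is at least $e^{-3/2}\Delta/4>\Delta/20$. ∎

The second lemma gives two dual forms of the design number. Part (b) follows the duality used for linear estimation in optimal recovery (Donoho, 1994).

**Lemma 2.** *Let $A=A(\varepsilon)$.*

*(a) Some distribution $\nu$ on $\mathcal F_\varepsilon$ satisfies $\mathbb E_\nu f(x)^2\le\varepsilon^2/A$ for all $x$.*

*(b) There are a probability measure $\mu$ and functions $k_x$ with $\int k_x^2\,d\mu\le A$ such that*
$$\Big|f(x)-\int k_xf\,d\mu\Big|\le\varepsilon\quad\text{for all }f\in\mathcal F,\ x\in\mathcal X.\tag{5}$$

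*Proof.* The payoff $f(x)^2$ is continuous on the compact set $\mathcal F_\varepsilon\times\mathcal X$. By the minimax theorem (Sion, 1958), this game has optimal mixed strategies $\nu$ and $\mu$, and by (2) its value is $\varepsilon^2/A$. This proves (a).

If $f\in\mathcal F$ and $\|f\|_\infty\ge\varepsilon$, then $\varepsilon f/\|f\|_\infty\in\mathcal F_\varepsilon$, and so $\|f\|_\infty\le\sqrt A\|f\|_{L_2(\mu)}$. Therefore, for each $x$,
$$\sup_{f\in\mathcal F}\ \min_{\|k\|_{L_2(\mu)}\le\sqrt A}\Big(f(x)-\int kf\,d\mu\Big)=\sup_{f\in\mathcal F}\big(f(x)-\sqrt A\|f\|_{L_2(\mu)}\big)\le\varepsilon.$$
The ball is weakly compact, and the expression is affine and continuous in each argument. Exchanging the supremum and the minimum gives $k_x$. The symmetry of $\mathcal F$ gives the absolute value. ∎

The third lemma turns such weights into an algorithm. The algorithm repeatedly estimates the residual of its current fit, as in sequential Monte Carlo (Halton, 1962). Robust weighted averages were used for kernel bandits by Camilleri et al. (2021).

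**Lemma 3.** *Let $\varepsilon\le1/2$ and $W\ge1$. Suppose that $\mu$ and $(k_x)$ satisfy (5). Suppose also that, for all $x$, all $\eta\ge\varepsilon$, and all $h\in2\mathcal F$ with $\|h\|_\infty\le\eta$,*
$$\int k_x^2\,d\mu\le V,\qquad\int k_x^2h^2\,d\mu\le W\eta^2.$$
*Then $N(28\varepsilon,\sigma)\le C\ell(\varepsilon)\big(W\log(1/\varepsilon)+V\sigma^2/\varepsilon^2\big)$ for an absolute constant $C$.*

*Proof.* Put $\ell=\ell(\varepsilon)$, $I=\lceil\log_2(1/\varepsilon)\rceil$, $G=\lceil24\ell\rceil$ and $\eta_i=12\varepsilon+2^{-i}$. Start with $\hat y_0=0$. Round $i=0,\dots,I-1$ has three steps.

1. Draw $G$ groups of $\lceil64(W+V\sigma^2/\eta_i^2)\rceil$ independent points $z\sim\mu$, and observe each point once.
2. For each $x\in\mathcal N_\varepsilon$, average $k_x(z)(Y(z)-\hat y_i(z))$ within each group. Let $\tilde y(x)$ be $\hat y_i(x)$ plus the median of these averages.
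3. Choose $\hat y_{i+1}\in\mathcal F$ to minimize $\max_{x\in\mathcal N_\varepsilon}|\hat y_{i+1}(x)-\tilde y(x)|$.

The output is a minimizer of $\hat y_I$.

Suppose that $h=y-\hat y_i\in2\mathcal F$ satisfies $\|h\|_\infty\le\eta_i$, as it does for $i=0$. Given the past, each term in step 2 has mean within $2\varepsilon$ of $h(x)$ and second moment at most $W\eta_i^2+V\sigma^2$. By Chebyshev's inequality, a group average misses its mean by more than $\eta_i/4$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-G/8}$.

If no median misses, then $|\tilde y-y|\le2\varepsilon+\eta_i/4$ on the grid. Since $y$ is feasible in step 3, $|\hat y_{i+1}-y|\le4\varepsilon+\eta_i/2$ on the grid. Hence
$$\|\hat y_{i+1}-y\|_\infty\le6\varepsilon+\eta_i/2=\eta_{i+1}.$$

The induction fails with probability at most $Ie^{\ell}e^{-3\ell}\le\varepsilon$. Otherwise $\|\hat y_I-y\|_\infty\le13\varepsilon$. The expected error is therefore at most $26\varepsilon+2\varepsilon$. The budget bound follows from $\sum_{i<I}\eta_i^{-2}\le4/(3\varepsilon^2)$. ∎

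## 5 Bounds for Every Class

### 5.1 Variance-Dependent Bounds

*Proof of Theorem 2(a).* Apply Lemma 3 to the weights of Lemma 2(b), with $V=W=A$. ∎

*Proof of Theorem 2(b).* We may assume $\sigma>0$. Take $\nu$ from Lemma 2(a) and fix a point $x_0$. The event $|f(x_0)|\le\varepsilon/2$ has probability at least $1-4/A\ge1/2$. Let $\nu'$ be $\nu$ conditioned on it. Then
$$\operatorname{osc}f\ge\varepsilon/2\quad\nu'\text{-almost surely},\qquad\sup_x\mathbb E_{\nu'}f(x)^2\le2\varepsilon^2/A.\tag{6}$$
Lemma 1 applies with $\Delta=\varepsilon/2$ and $\iota\le2\varepsilon^2/(A\sigma^2)$. ∎

### 5.2 Variance-Independent Lower Bound

The functions in Lemma 2(a) are typically small at any given point, but they need not vanish there. One exact observation might identify them. We therefore hide one of them under a Gaussian combination of many, so that the class supplies its own noise. The information calculation comes from adaptive sensing and sparse recovery (Arias-Castro et al., 2013; Price and Woodruff, 2013).

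*Proof of Theorem 2(c).* Put
$$\mathcal N=\mathcal N_{\varepsilon/(50A)},\quad H=\lceil\log(200|\mathcal N|)\rceil,\quad m=\lceil A\rceil H,\quad t=200H,\quad R=\kappa A^{1/p}.$$
By (3) and $d/\alpha\le\ell$, we have $H\le C\ell^2$. It suffices to show that an algorithm with budget $1\le n\le A/(10^6H)$ has worst expected error greater than $\varepsilon/(8R)$.

*Step 1: a family with little overlap.* Draw $f_1,\dots,f_m$ independently from the distribution in Lemma 2(a). The sum $S_x=\sum_jf_j(x)^2/\varepsilon^2$ has independent terms in $[0,1]$ and mean at most $2H$. So $\mathbb Ee^{S_x}\le e^{2(e-1)H}$, and $\mathbb P(S_x>5H)\le e^{-H}$. By a union bound, we may fix the $f_j$ so that
$$\sum_jf_j(x)^2\le5H\varepsilon^2\quad\text{for all }x\in\mathcal N.\tag{7}$$
After changing signs, $\max f_j=\varepsilon$ for every $j$.

*Step 2: the mask.* Let $Z=t^{-1}\sum_j\xi_jf_j$ with $\xi$ standard normal in $\mathbb R^m$. Each of the following events has probability at least $0.99$:
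$$\max_{x\in\mathcal N}|Z(x)|\le\varepsilon/50,\qquad\|\xi\|_1\le100m,\qquad\|Z\|_{\mathcal F}\le R.$$
For the first, (7) and the normal tail bound give failure probability at most $2|\mathcal N|e^{-1.6H}$. The other two follow from Markov's inequality, since $\mathbb E\|\xi\|_1\le m$ and $\mathbb E\|Z\|_{\mathcal F}\le\kappa m^{1/p}/t\le R/100$.

Let $E$ be the intersection of the three events. On $E$, the second event gives $Z\in A\mathcal F$. With the first event and the choice of grid, this gives $\|Z\|_\infty\le\varepsilon/25$.

Let $J$ be uniform on $\{1,\dots,m\}$ and independent of $\xi$. We compare the objectives
$$y=\frac{Z-f_J}{2R}\qquad\text{and}\qquad y_0=\frac Z{2R}.$$
On $E$, we have $y\in\mathcal F$.

*Step 3: the observations reveal little about $J$.* Fix the seed. An observation at $x$ equals $\langle c(x),\theta\rangle$, where $c(x)=(f_j(x))_j/(2Rt)$. Here $\theta=\xi$ under $y_0$, and $\theta=\xi-te_J$ under $y$, with $e_J$ the $J$th coordinate vector.

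At step $i$, choose a unit vector $v_i$, determined by the past, that is orthogonal to $v_1,\dots,v_{i-1}$ and satisfies $c(x_i)\in\operatorname{span}(v_1,\dots,v_i)$. The whole run is a function of the numbers $\langle v_i,\theta\rangle$. Given $J$ and the past, each number is normal with variance one. Its mean is $0$ under $y_0$ and $-tv_{i,J}$ under $y$.

Under $y_0$ the vectors $v_i$ are independent of $J$. By the chain rule, the Kullback–Leibler divergence between the laws of $(J,\hat x_n^*)$ under $y_0$ and under $y$ is at most
$$\frac{t^2}2\sum_{i=1}^n\mathbb E_{y_0}v_{i,J}^2=\frac{t^2n}{2m}\le\frac1{50}.$$
By Pinsker's inequality, their total variation distance is at most $0.1$.

*Step 4: the error.* If $f_j(x)>\varepsilon/2$, then $f_j>0.48\varepsilon$ at the grid point associated with $x$. By (7), at most $25H$ indices have this property at any given $x$. So the event $f_J(\hat x_n^*)>\varepsilon/2$ has probability at most $25H/m\le0.1$ under $y_0$, and at most $0.2$ under $y$.

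With probability at least $0.77$, therefore, $E$ holds and $f_J(\hat x_n^*)\le\varepsilon/2$. In that case
$$y(\hat x_n^*)-\min y\ge\frac{\varepsilon/2-2\varepsilon/25}{2R}=\frac{0.21\,\varepsilon}R.$$
Conditioning on $E$ gives a prior on $\mathcal F$ with expected error at least $0.77\cdot0.21\,\varepsilon/R>\varepsilon/(8R)$. ∎

### 5.3 Necessity in Theorem 1 and the Corollaries

*Proof of necessity in Theorem 1.* The budget is nondecreasing in $\sigma$. Averaging replications gives
$$N(\varepsilon,\sigma')\le\lceil(\sigma'/\sigma)^2\rceil\,N(\varepsilon,\sigma)\quad\text{for }\sigma'\ge\sigma>0.\tag{8}$$
These two facts give condition 2.

For $u\le1$, Theorem 2(a) gives $g(u)\le D+2-2u$. If $D>0$, take a sequence $\varepsilon\to0$ along which $A(\varepsilon)=\varepsilon^{-D+o(1)}$. Along it, Theorem 2(b) gives $g(u)\ge D+2-2u$, and Theorem 2(c) gives $g(\infty)\ge D/(1+D/p)$.

If $D=0$, condition 3 is trivial. For condition 1, take a non-constant $f_0\in\mathcal F$ and apply Lemma 1 to the point mass at $20\varepsilon f_0/\operatorname{osc}f_0$. This gives $N(\varepsilon,\sigma)\ge c\,\sigma^2/\varepsilon^2$ for all small $\varepsilon$, with $c>0$ depending on $f_0$. ∎

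*Proof of Corollary 1.* By Theorem 2(c) with $p=1$ and by (3), statement (i) implies $A(\varepsilon)=\tilde O(1)$. By Theorem 2(b), so does (ii). By Theorem 2(a), $A(\varepsilon)=\tilde O(1)$ implies (iii), which contains (i) and (ii). ∎

*Proof of Corollary 2.* By condition 2, it suffices to show $g(\infty)\ge D$ when $D>0$. Let $A(\varepsilon)\ge8$, and draw $f$ from the distribution $\nu'$ in (6). The function $\varepsilon\chi(f/\varepsilon)$ vanishes at $x_0$, so its oscillation is at least $c_0\varepsilon$. At any given point it is nonzero with probability at most $8/A(\varepsilon)$. Lemma 1 gives $N(c_0\varepsilon/20,0)\ge A(\varepsilon)/32$. ∎

## 6 A Class for Every Profile

We now prove sufficiency in Theorem 1. If $D=0$, the conditions force $g(u)=(2-2u)_+$. The RKHS ball $\{x\mapsto tx_1:|t|\le1\}$ has $A(\varepsilon)=1$, and Section 5.3 shows that it has this profile, with limits. From now on, let $D>0$.

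Each solution in our construction reports a linear measurement, or *probe*, of a hidden vector. A wide probe examines many coordinates at once, but its signal is weak. The function $g$ prescribes the trade-off between width and strength. The random probes are modeled on the sketches of Alon et al. (1999) and Charikar et al. (2002).

### 6.1 The Objective Functions

For each level $j\ge1$, let $K_j=2^{\lceil jD\rceil}$ and $U_j=\{1,1+1/j,1+2/j,\dots,j\}\cup\{\infty\}$. For each *kind* $v\in U_j$, define
$$m_{j,v}=2^{\lceil jg(v)\rceil},\qquad\gamma_{j,v}^2=\begin{cases}2^{-j(g(v)+2v-D-2)},&v<\infty,\\2^{-j^2},&v=\infty.\end{cases}$$
Conditions 1 and 2 give $m_{j,v}\le K_j$ and $\gamma_{j,v}\le1$.

Fix $j$ and $v$, drop the subscripts, and put $s=K/m$. Index the coordinates of $\mathbb R^K$ by the field with $K$ elements. Make two independent random choices.

- Let $S$ be the image of a fixed $s$-element set under a uniformly random invertible affine map of the field. Then $\mathbb P(i\in S)=s/K$, and $\mathbb P(i,l\in S)\le(s/K)^2$ for $i\ne l$.
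- Draw a uniformly random polynomial of degree at most three, and let the sign $\zeta_i$ be given by one fixed bit of its value at $i$. These signs are uniform and four-wise independent.

The probe is $a=\gamma s^{-1/2}(\zeta_i\mathbf 1\{i\in S\})_i$. We list its at most $K^6$ equally likely outcomes with multiplicity. Every probe has $s$ nonzero entries and Euclidean norm $\gamma$. The probes of kind 1 are the signed coordinate vectors.

For $\|b\|_2\le1$ and $r\in\mathbb R^K$,
$$\mathbb E\,aa^\top=\frac{\gamma^2}K\,\mathrm{Id},\qquad\mathbb E\langle a,b\rangle^2\langle a,r\rangle^2\le\frac{\gamma^4}{K^2}\big(m\|r\|_\infty^2+3\|r\|_2^2\big).\tag{9}$$
Indeed, by four-wise independence the last expectation equals
$$\frac{\gamma^4}{s^2}\Big[\sum_i\mathbb P(i\in S)\,b_i^2r_i^2+\sum_{i\ne l}\mathbb P(i,l\in S)\,(b_i^2r_l^2+2b_ir_ib_lr_l)\Big],$$
and the Cauchy–Schwarz inequality gives the bound.

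Level $j$ has at most $(j^2+1)K_j^6\le2^{\beta j}$ probes, for some $\beta>0$ depending on $D$. Divide $[2^{-j},2^{1-j}]$ into equal intervals, one for each probe. Let $\varphi_{j,a}$ be the symmetric tent of height one on the interval of $a$. For $w=(w_j)_{j\ge1}$ with $w_j\in\mathbb R^{K_j}$, define
$$y_w(x)=\sum_j\sum_a2^{-j}\langle a,w_j\rangle\,\varphi_{j,a}(x_1),\qquad\mathcal F=\Big\{y_w:\sum_j\|w_j\|_p^p\le1\Big\}.$$

A level-$j$ term has height at most $2^{-j}$ and half-width at least $2^{-(\beta+1)j-1}$. The terms have disjoint interiors of support, so Assumption 2 holds with $\alpha=1/(\beta+1)$ and $L=4$. The parameter ball is compact under coordinatewise convergence, and $w\mapsto y_w$ is continuous from it into the uniform norm. Hence $\mathcal F$ is closed, and Assumption 1 holds.

The map $w\mapsto y_w$ is linear and injective, so $\|y_w\|_{\mathcal F}=\|w\|_p$. The class has type $p$, because for $p\le2$,
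$$\mathbb E\Big\|\sum_i\xi_iw^{(i)}\Big\|_p^p\le\sum_i\|w^{(i)}\|_p^p.$$
For $p=2$ it is an RKHS ball. In the rest of this section, $C$ may depend on $g$ and $u$.

### 6.2 Lower Bound

Let $\sigma=\varepsilon^u$ with $\varepsilon$ small, and choose $j$ with $20\varepsilon\le2^{-j}<40\varepsilon$. Let $w_j$ be a uniformly random coordinate vector, with all other levels zero, and let $f=y_w$. The probes of kind 1 give $\operatorname{osc}f\ge2^{-j}$.

The function $f$ vanishes outside level $j$. Suppose $x$ lies in the tent of a level-$j$ probe of kind $v$.

- If $v\le u$, then $\mathbb P(f(x)\ne0)\le1/m_{j,v}\le2^{-jg(u)}$.
- If $u<v<\infty$, then $\mathbb Ef(x)^2\le4^{-j}\gamma_{j,v}^2/K_j\le2^{-j(g(v)+2v)}\le2^{-j(g(u)+2u)}$.
- If $u<v=\infty$, then $\mathbb Ef(x)^2\le2^{-j^2}$, which obeys the same bound for small $\varepsilon$.

In every case $\mathbb E\min\{1,f(x)^2/\sigma^2\}\le C\varepsilon^{g(u)}$. Lemma 1 gives $N(\varepsilon,\varepsilon^u)\ge\varepsilon^{-g(u)}/C$.

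### 6.3 Upper Bound

By (8), it suffices to treat $u\in[1,\infty]$. Let $I=\lceil\log_2(1/\varepsilon)\rceil$ and $v_j=\max\{v\in U_j:v\le u\}$. Write $m_j$ and $\gamma_j$ for the parameters of kind $v_j$. The design $\mu$ chooses $j$ uniformly from $\{1,\dots,I\}$, draws a level-$j$ probe of kind $v_j$, and samples at a peak of its tent.

Suppose $x$ lies in the tent of a probe $b$, of any kind, at a level $j\le I$. At the sampling point of a level-$j$ probe $a$, set
$$k_x=\varphi_{j,b}(x_1)\,IK_j\gamma_j^{-2}\langle b,a\rangle,$$
and set $k_x=0$ on the other levels. By (9), $\int k_xy_w\,d\mu=y_w(x)$. For every other $x$, set $k_x=0$. There $|y_w(x)|\le\varepsilon$, so (5) holds everywhere.

Let $h=y_r\in2\mathcal F$ with $\|h\|_\infty\le\eta$ and $\eta\ge\varepsilon$. The probes of kind 1 give $\|r_j\|_\infty\le2^j\eta$. Also,
$$\|r_j\|_2^2\le\min\{K_j\|r_j\|_\infty^2,\ 2^p\|r_j\|_\infty^{2-p}\}.$$
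By (9), the hypotheses of Lemma 3 hold with
$$V=I\max_{j\le I}\frac{K_j}{\gamma_j^2},\qquad W=I\max_{j\le I}\Big(m_j+3\min\big\{K_j,(2^{1-j}/\varepsilon)^p\big\}\Big).$$

A minimum is at most a weighted geometric mean, so condition 3 gives
$$\min\{2^{jD},(2^{-j}/\varepsilon)^p\}\le(2^{jD})^{\frac p{p+D}}(2^{-j}/\varepsilon)^{\frac{pD}{p+D}}=\varepsilon^{-\frac{pD}{p+D}}\le\varepsilon^{-g(u)}.$$

If $u=\infty$, then $v_j=u$. If $u$ is finite and $j\ge u$, then $u-v_j\le1/j$, so $g(v_j)\le g(u)+2/j$. The levels $j<u$ contribute only a constant. In all cases $m_j\le C\varepsilon^{-g(u)}$, and hence $W\le CI\varepsilon^{-g(u)}$.

For finite $u$, condition 2 gives
$$K_j/\gamma_j^2\le2\cdot2^{j(g(v_j)+2v_j-2)}\le2\cdot2^{j(g(u)+2u-2)}.$$
Hence $V\sigma^2/\varepsilon^2\le CI\varepsilon^{-g(u)}$ for $\sigma=(28\varepsilon)^u$. For $u=\infty$ we have $\sigma=0$, and this term vanishes.

Lemma 3, with $\varepsilon$ replaced by $\varepsilon/28$, now gives $N(\varepsilon,\varepsilon^u)\le\varepsilon^{-g(u)-o(1)}$. This matches Section 6.2 and completes the proof of Theorem 1. ∎

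## 7 The Gaussian Kernel

Rescale the domain to $[0,T]^d$ with $T=1/\lambda$, so that the kernel is $e^{-\|x-x'\|_2^2/2}$. Every $f\in\mathcal F$ has the form $f(x)=\mathbb E[\phi(\omega)e^{i\langle\omega,x\rangle}]$, where $\omega$ is standard normal in $\mathbb R^d$ and $\mathbb E|\phi(\omega)|^2\le1$. Thus $f$ extends to an entire function. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$|f(x+iv)|\le e^{\|v\|_2^2},\qquad|f(x)-f(x')|\le\|x-x'\|_2,\qquad\int_{\mathbb R^d}f^2\le(2\pi)^{d/2}.\tag{10}$$
Put $\delta=\varepsilon/40$. All constants in this section depend only on $\varepsilon$. We first show that every peak has a visible tail.

**Lemma 4.** *There is a constant $b\ge1$ with the following property. Let $Q$ be a cube of side $h\ge1$, and let $f\in\mathcal F$ satisfy $|f(x_0)|\ge\delta$ at some $x_0\in Q$. Then $|f|\ge e^{-bh^2d}$ on at least a fraction $2^{-d-1}$ of $Q$.*

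*Proof.* For $z\in Q$, let $F(t)=f(x_0+t(z-x_0))$. By (10), $\log|F|\le4h^2d$ on the circle $|t|=2$, and $|F|\le1$ on the real line.

Consider harmonic measure from $0$ in the disc $\{|t|<2\}$ with the segment $[1/2,1]$ removed. The segment has mass $q$, a positive absolute constant. Let $t$ be drawn from this measure conditioned on the segment. The function $\log|F|$ is subharmonic, so its value at $0$ is at most its harmonic-measure average (Ransford, 1995, Chapter 4). Hence
$$q\,\mathbb E[-\log|F(t)|]\le4h^2d+\log(1/\delta).$$
Put $b=2(4+\log(1/\delta))/q$. By Markov's inequality, $|F(t)|\ge e^{-bh^2d}$ with probability at least $1/2$.

Now let $z$ be uniform on $Q$. Since $t\in[1/2,1]$, the point $x_0+t(z-x_0)$ has density at most $2^d$ relative to the uniform distribution on $Q$. The claim follows. ∎

*Proof of Theorem 3. Lower bound.* Let $f(x)=e^{-\|x-c\|_2^2/2}$ with $c$ uniform on the domain. Then $f\in\mathcal F$, and $\operatorname{osc}f\ge1/2$ when $T\ge4$. For $a\in(0,1]$, the inequality $\min\{1,z\}\le z^a$ gives
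$$\iota\le T^{-d}\sigma^{-2a}(\pi/a)^{d/2}.$$
Apply Lemma 1 once with $a=1$ and once with $a=1/\tau$, noting that $\sigma^{-2/\tau}\le e^{2d}$. This gives
$$N(\varepsilon,\sigma)\ge\tfrac14T^d\max\{\pi^{-d/2}\sigma^2,\ e^{-2d}(\pi\tau)^{-d/2}\}.$$

*Searching a list of unit cubes.* By Lemma 4 with $h=1$, the restriction of $\mathcal F$ to a unit cube has $A(\delta)\le C^d$. It satisfies Assumption 2 with $\alpha=1$ and $L=\sqrt d$. By Theorem 2(a), we can minimize $y$ over that cube with expected error $28\delta$, using $C^d(1+\sigma^2)$ observations.

Given $k$ unit cubes, do this in each one to obtain $k$ candidates. Add a uniformly random point of the domain as one more candidate. By (10), the expected value of $|y|$ at that point is at most $\delta$, provided $T\ge\sqrt{2\pi}/\delta^2$. This requirement fixes $\lambda_0$.

Choose among the candidates by median elimination (Even-Dar et al., 2006). For $k+1$ alternatives with outcomes in $[-1,1]$, it uses $O((k+1)\delta^{-2}\log(1/\delta))$ outcomes. With probability at least $1-\delta$, it selects an alternative whose mean is within $\delta$ of the best. As one outcome we use the average of $\lceil\sigma^2/\delta^2\rceil$ observations, clipped to $[-1,1]$. Its bias is at most $\delta$, so selection adds at most $5\delta$ to the expected error.

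This search costs at most $C^d(k+1)(1+\sigma^2)$ observations. Its expected error is at most $33\delta$ if a listed cube contains a minimizer or if $\min y>-\delta$.

*Screening.* Let $h_0=\sqrt{(\tau-1)/(2b)}$. If $h_0<2$, then $\tau$ is bounded, and searching $\lceil T\rceil^d$ unit cubes that cover the domain proves the upper bound.

Otherwise $\sigma\le e^{-8}$. The assumption $\sigma\ge T^{-d/2}$ gives $\tau\le1+\frac12\log T$, so $h_0\le T$. Partition the domain into cubes of a common side $h\in[h_0/2,h_0]$. In each cube, observe $M=\lceil2^{d+2}\log(1/\delta)\rceil$ uniform points, and flag the cube if some observation has $|Y|\ge\sqrt\sigma/2$. This costs $M(T/h)^d\le C^dT^d\tau^{-d/2}$ observations.

Suppose $\min y\le-\delta$, and consider a cube containing a minimizer. Since $e^{-bh^2d}\ge\sqrt\sigma$, Lemma 4 shows that a sampled point there has $|y|\ge\sqrt\sigma$ with probability at least $2^{-d-1}$. The noise exceeds $\sqrt\sigma/2$ in absolute value with probability at most $4\sigma\le1/2$. So this cube is flagged with probability at least $1-\delta$.

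For every $y\in\mathcal F$, Markov's inequality applied to $Y^2$, together with (10), bounds the expected flagged volume by
$$\frac{4M}\sigma\big((2\pi)^{d/2}+T^d\sigma^2\big)\le C^dT^d\sigma.$$
Here we used $T^d\sigma^2\ge1$. If the flagged volume exceeds $1/\delta$ times this bound, stop with an arbitrary output. This happens with probability at most $\delta$. Otherwise, cover each flagged cube by at most $(2h)^d$ unit cubes inside it, and search the resulting list.

Since $\sigma=e^{-(\tau-1)d}\le\tau^{-d/2}$ and $T^d\tau^{-d/2}\ge1$, the total budget is at most $C^dT^d\tau^{-d/2}$. The expected error is at most $33\delta+4\delta<\varepsilon$. This proves the upper bound.

*Proof of (4).* Let $\sigma=e^{-sd}$ with $0<s\le\frac12\log T$. The two-sided bound and the inequality $N(\varepsilon,0)\le N(\varepsilon,T^{-d/2})$ give
$$\frac{N(\varepsilon,\sigma)}{N(\varepsilon,0)+\sigma^2N(\varepsilon,1)}\ge\frac{C^{-2d}(1+s)^{-d/2}}{T^{-d}+(1+\frac12\log T)^{-d/2}+2e^{-2sd}}.$$
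Choosing first $s$ and then $T$ large makes the right side at least $B^d$ for all $d\ge1$. ∎

## 8 Conclusion

For every norm ball, the design number determines the budget exponent whenever the noise level exceeds the target accuracy. Below that level, the only constraints are monotonicity, replication and the bound $g(\infty)\ge pD/(p+D)$. The two-term law holds when $D=0$ or when objectives can be cut off, and it fails for the Gaussian kernel. These results count observations for algorithms that know the class and the noise level. They do not address computation or adaptation to an unknown variance.
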